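# PATHWISE COORDINATE OPTIMIZATION FOR SPARSE LEARNING: A SHORT PROOF OF LINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

The PICASSO algorithm computes Lasso and MCP solution paths by combining warm starts, greedy active set updates and cyclic coordinate minimization. The main theorem of Zhao, Liu and Zhang bounds the work in its loops and shows that it converges linearly to a unique sparse local optimum. We give a short, self-contained proof of this theorem. It rests on one inequality: on sparse vectors, the objective value controls both the $\ell_1$ estimation error and the number of irrelevant coordinates with a large gradient. This inequality validates the warm start, keeps every active set small, and produces the sparse local optimum. The convergence rates then follow from strong convexity. The argument also gives smaller constants under weaker assumptions. In particular, the required sparsity level is linear rather than quadratic in the restricted condition number.

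**1. Introduction.** In high dimensional regression, one observes $y=X\theta^*+\varepsilon$, where the design $X\in\mathbb R^{n\times d}$ may have many more columns than rows and $\theta^*$ has few nonzero entries. A standard way to estimate $\theta^*$ is to minimize

$$
\mathcal F_\lambda(\theta)=\mathcal L(\theta)+\sum_{j=1}^d r_\lambda(\theta_j),\qquad \mathcal L(\theta)=\frac1{2n}\|y-X\theta\|_2^2,\qquad r_\lambda(a)=\int_0^{|a|}(\lambda-\alpha u)_+\,du. \tag{1.1}
$$

For $\alpha=0$ this is the Lasso (Tibshirani, 1996). For $\alpha=1/\gamma>0$, the regularizer is the nonconvex MCP with concavity parameter $\gamma$ (Zhang, 2010).

Widely used solvers for (1.1) decrease $\lambda$ gradually and minimize over a small set of active coordinates at each value (Friedman et al., 2007; Mazumder et al., 2011; Tibshirani et al., 2012). Zhao, Liu and Zhang (2018), hereafter ZLZ, introduced such a solver, PICASSO, and proved its linear convergence in their Main Theorem (ZLZ, Theorem 3.12). The difficulty is that $\mathcal F_\lambda$ is strongly convex only along sparse directions, so sparsity must be maintained through three nested loops. Their proof, the only one we know of, uses two intermediate theorems and sixteen lemmas. It also imports a convergence theorem for a different algorithm from Wang et al. (2014).

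We prove the theorem from first principles, using three observations.

(I) Each active set consists of coordinates with a large gradient at the iterate from which it was built. One inequality bounds the number of irrelevant coordinates of this kind, together with the estimation error. No cone condition is needed.

(II) The same inequality shows that a minimizer of $\mathcal F_\lambda$ under a sparsity constraint does not saturate the constraint. It is therefore the desired local optimum.

(III) Whenever PICASSO activates a coordinate greedily, that coordinate has the largest KKT violation among all $d$ coordinates. The rate of the middle loop then takes one line, with no auxiliary proximal gradient iterates.

Section 2 describes the algorithm, and Section 3 states the results. Section 4 compares the argument with earlier work. Section 5 contains the proofs, apart from one elementary lemma proved in Appendix A.

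**Notations:** We write $a_+=\max\{a,0\}$, $X_{*j}$ for the $j$-th column of $X$, and $\nabla_j$ for the $j$-th partial derivative. The support of $v$ is $\operatorname{supp}(v)$, and $\|v\|_0$ is its size. We set $\mathcal S=\operatorname{supp}(\theta^*)$ and call the coordinates outside $\mathcal S$ irrelevant.

**2. The PICASSO Algorithm.** An *exact step* at coordinate $j$ minimizes $\mathcal F_\lambda$ over $\theta_j$ with the other coordinates fixed. The algorithm arranges such steps in three loops.

2.1. *Inner Loop: Sweeps over an Active Set.* The input is a set $\mathcal A$ and a vector $\theta^{(0)}$ supported on $\mathcal A$. A *sweep* takes $\theta^{(t)}$ to $\theta^{(t+1)}$ by one exact step at each coordinate of $\mathcal A$ in turn. The loop returns $\theta^{(t+1)}$ as soon as

$$
\|\theta^{(t+1)}-\theta^{(t)}\|_2\le\tau\lambda. \tag{2.1}
$$

2.2. *Middle Loop: Revises the Active Set.* Given $\theta^{[0]}$, the *strong rule* sets

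$$
\mathcal A_0=\operatorname{supp}(\theta^{[0]})\cup\{j:\ \theta^{[0]}_j=0,\ |\nabla_j\mathcal L(\theta^{[0]})|\ge(1-\varphi)\lambda\}. \tag{2.2}
$$

Everything below also holds for the *simple rule* $\mathcal A_0=\operatorname{supp}(\theta^{[0]})$. Iteration $m=0,1,\dots$ runs the inner loop on $\mathcal A_m$ from $\theta^{[m]}$ and obtains $\theta^{[m+0.5]}$. The middle loop stops and returns this vector if

$$
|\nabla_j\mathcal L(\theta^{[m+0.5]})|\le(1+\delta)\lambda\quad\text{whenever }\theta^{[m+0.5]}_j=0. \tag{2.3}
$$

Otherwise, let $k_m$ maximize $|\nabla_j\mathcal L(\theta^{[m+0.5]})|$ among the zero coordinates. An exact step at $k_m$ gives $\theta^{[m+1]}$, and $\mathcal A_{m+1}=\operatorname{supp}(\theta^{[m+0.5]})\cup\{k_m\}$.

**Remark 2.1.** This is the stopping convention in the text and proofs of ZLZ. Their pseudocode also takes the step at $k_m$ in the last iteration. Appendix B covers that reading.

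2.3. *Outer Loop: Decreases the Regularization Parameter.* Let $\lambda_0=\|\nabla\mathcal L(0)\|_\infty$ and $\widehat\theta^{\{0\}}=0$. Stage $K=1,\dots,N$ runs the middle loop from $\widehat\theta^{\{K-1\}}$, with $\lambda_K=\eta\lambda_{K-1}$ and tolerances $\delta_K,\tau_K$. Its output is $\widehat\theta^{\{K\}}$.

**3. Computational Theory.** Write $\mathcal F_\lambda=\widetilde{\mathcal L}_\lambda+\lambda\|\cdot\|_1$. The function $\widetilde{\mathcal L}_\lambda$ is continuously differentiable, with

$$
\nabla_j\widetilde{\mathcal L}_\lambda(\theta)=\nabla_j\mathcal L(\theta)-\operatorname{sign}(\theta_j)\min\{\alpha|\theta_j|,\lambda\}.
$$

The KKT *residual* at coordinate $j$ is

$$
\mathcal K_{\lambda,j}(\theta)=\min_{\xi\in\partial|\theta_j|}|\nabla_j\widetilde{\mathcal L}_\lambda(\theta)+\lambda\xi|=
\begin{cases}
|\nabla_j\mathcal L(\theta)+\operatorname{sign}(\theta_j)(\lambda-\alpha|\theta_j|)_+|,&\theta_j\ne0,\\
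(|\nabla_j\mathcal L(\theta)|-\lambda)_+,&\theta_j=0,
\end{cases} \tag{3.1}
$$

and we set $\mathcal K_\lambda=\max_j\mathcal K_{\lambda,j}$. The explicit formula shows that

$$
|\mathcal K_{\lambda,j}(\theta)-\mathcal K_{\lambda',j}(w)|\le|\nabla_j\mathcal L(\theta)-\nabla_j\mathcal L(w)|+|\lambda-\lambda'|\quad\text{if }w_j=\theta_j. \tag{3.2}
$$

3.1. *Assumptions.* The following three assumptions are in force throughout. The first asks that the regularization dominate the noise.

**Assumption 3.1.** We have $\lambda_N>0$, $\lambda_N\ge4\|\nabla\mathcal L(\theta^*)\|_\infty$ and $\eta\in[0.9,1)$.

This forces $\theta^*\ne0$, since otherwise $\lambda_N\ge4\lambda_0$. Next, let $\rho_+(k)$ and $\rho_-(k)$ be the maximum and minimum of $\|Xv\|_2^2/n$ over unit vectors with $\|v\|_0\le k$. Put $\widetilde\rho_-(k)=\rho_-(k)-\alpha$.

**Assumption 3.2.** We have $\|\theta^*\|_0\le s^*$, and there is an integer $\widetilde s$ such that, with $s=s^*+2\widetilde s$,

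$$
\widetilde\rho_-(s)>0\quad\text{and}\quad\widetilde s\ge100\kappa s^*,\qquad\text{where }\kappa=\rho_+(s)/\widetilde\rho_-(s).
$$

We abbreviate

$$
\rho=\rho_+(s),\quad\rho_1=\rho_+(1),\quad\mu=\widetilde\rho_-(s),\quad\mu_1=\widetilde\rho_-(1),\quad b=\frac{s^*}{\widetilde\rho_-(s^*+\widetilde s)}.
$$

Then $0<\mu\le\mu_1\le\rho_1\le\rho$, $b\mu_1\ge1$ and $b\rho\le\kappa s^*$.

**Assumption 3.3.** We have $\varphi\le1/4$, and for every $K$, $0<\delta_K\le1/8$ and $0<\tau_K\le\delta_K/\sqrt{\rho_1\rho}$.

When the stage index is dropped, $\lambda$ is any number with $\lambda\ge\lambda_N$, and $\delta,\tau$ satisfy Assumption 3.3. We first record the usual consequences of bounded sparse eigenvalues.

**Lemma 3.4.** (a) If $\|w-\theta\|_0\le k\le s$, then

$$
\frac{\widetilde\rho_-(k)}2\|w-\theta\|_2^2\le\widetilde{\mathcal L}_\lambda(w)-\widetilde{\mathcal L}_\lambda(\theta)-\nabla\widetilde{\mathcal L}_\lambda(\theta)^\top(w-\theta)\le\frac{\rho_+(k)}2\|w-\theta\|_2^2.
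$$

(b) If in addition $\mathcal K_{\lambda,j}(\theta)\le\omega$ whenever $w_j\ne\theta_j$, then

$$
\mathcal F_\lambda(\theta)-\mathcal F_\lambda(w)\le\omega\|w-\theta\|_1-\frac{\widetilde\rho_-(k)}2\|w-\theta\|_2^2\le\frac{s\omega^2}{2\mu}.
$$

(c) If an exact step at $j$ takes $\theta$ to $w$, then $\mathcal K_{\lambda,j}(w)=0$ and $\mathcal F_\lambda$ decreases by at least $\mu_1(w_j-\theta_j)^2/2$. If $\theta_j=0$, the decrease is also at least $\mathcal K_{\lambda,j}(\theta)^2/(2\rho_1)$.

3.2. *Solution Sparsity.* Define a set of sparse vectors, a shifted objective, a sublevel set, and a set of coordinates with large gradient:

$$
\begin{aligned}
\Omega&=\{\theta:\ |\operatorname{supp}(\theta)\setminus\mathcal S|\le\widetilde s\},&
\mathcal E_\lambda(\theta)&=\mathcal F_\lambda(\theta)-\mathcal F_\lambda(\theta^*)+4b\lambda^2,\\
\mathcal G_\lambda&=\{\theta\in\Omega:\ \mathcal E_\lambda(\theta)\le6b\lambda^2\},&
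\mathcal J_\lambda(\theta)&=\{j:\ |\nabla_j\widetilde{\mathcal L}_\lambda(\theta)|\ge3\lambda/4\}.
\end{aligned}
$$

Two points of $\Omega$ differ in at most $s$ coordinates, so Lemma 3.4 applies to any such pair. Directly from the definitions,

$$
j\in\mathcal J_\lambda(\theta)\quad\text{if}\quad
\begin{cases}
\theta_j\ne0\text{ and }\mathcal K_{\lambda,j}(\theta)\le\lambda/4,\quad\text{or}\\
\theta_j=0\text{ and }|\nabla_j\mathcal L(\theta)|\ge3\lambda/4.
\end{cases} \tag{3.3}
$$

The next inequality is the only sparsity estimate we need.

**Theorem 3.5.** [Solution Sparsity] Every $\theta\in\Omega$ satisfies

$$
\mathcal E_\lambda(\theta)\ \ge\ \frac{3\lambda}4\|\theta-\theta^*\|_1+\frac{\lambda^2}{16\rho}\min\big\{|\mathcal J_\lambda(\theta)\setminus\mathcal S|,\ \widetilde s\big\}. \tag{3.4}
$$

Consequently, every $\theta\in\mathcal G_\lambda$ satisfies

$$
\|\theta-\theta^*\|_1\le8b\lambda,\qquad|\mathcal J_\lambda(\theta)\setminus\mathcal S|\le96\kappa s^*<\widetilde s,\qquad\mathcal F_\lambda(\theta)-\inf_\Omega\mathcal F_\lambda\le6b\lambda^2. \tag{3.5}
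$$

Its first use is to identify the target of the algorithm.

**Lemma 3.6.** [Sparse Local Optimum] Exactly one point $\overline\theta^\lambda\in\Omega$ satisfies $\mathcal K_\lambda(\overline\theta^\lambda)=0$. It minimizes $\mathcal F_\lambda$ over $\Omega$, lies in $\mathcal G_\lambda$, and is a local minimizer of $\mathcal F_\lambda$ on $\mathbb R^d$.

3.3. *Convergence of the Three Loops.* Call a pair $(\theta,\mathcal A)$ *admissible for $\lambda$* if

$$
\theta\in\mathcal G_\lambda,\qquad\operatorname{supp}(\theta)\subseteq\mathcal A,\qquad|\mathcal A\setminus\mathcal S|\le\widetilde s.
$$

From such a pair, the inner loop converges linearly.

**Theorem 3.7.** [Inner Loop] Let $(\theta^{(0)},\mathcal A)$ be admissible, and put $c=s\rho_1\rho/(\mu\mu_1)$. Each sweep multiplies the gap to $\min\{\mathcal F_\lambda(\theta):\operatorname{supp}(\theta)\subseteq\mathcal A\}$ by at most $c/(1+c)$. The loop stops after at most

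$$
2+(1+c)\log\frac{12b}{\mu_1\tau^2}
$$

sweeps. Its output lies in $\mathcal G_\lambda$ and has residual at most $\delta\lambda$ at every $j\in\mathcal A$.

The middle loop preserves admissibility and also converges linearly.

**Theorem 3.8.** [Middle Loop] If $(\theta^{[0]},\mathcal A_0)$ is admissible, then so is every pair $(\theta^{[m]},\mathcal A_m)$ generated, and

$$
\mathcal F_\lambda(\theta^{[m]})-\mathcal F_\lambda(\overline\theta^\lambda)\le\Big(1-\frac\mu{s\rho_1}\Big)^m\big[\mathcal F_\lambda(\theta^{[0]})-\mathcal F_\lambda(\overline\theta^\lambda)\big].
$$

The loop stops after at most

$$
2+\frac{s\rho_1}\mu\log\frac{12b\rho_1}{\delta^2}
$$

iterations. Its output $\widehat\theta$ lies in $\mathcal G_\lambda$ and satisfies $\mathcal K_\lambda(\widehat\theta)\le\delta\lambda$.

The outer loop turns such an output into an admissible start for the next stage.

**Lemma 3.9.** [Outer Loop] Let $\theta\in\Omega$ satisfy $\mathcal K_{\lambda_{K-1}}(\theta)\le\lambda_{K-1}/8$. If $\mathcal A_0$ is formed from $\theta^{[0]}=\theta$ with $\lambda=\lambda_K$, then $(\theta,\mathcal A_0)$ is admissible for $\lambda_K$.

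Induction over the stages now gives the main result.

**Theorem 3.10.** [Main Theorem] Under Assumptions 3.1–3.3, all iterates of PICASSO lie in $\Omega$, and the following hold for $K=1,\dots,N$, with $s=s^*+2\widetilde s$.

(I) Each inner loop of stage $K$ takes at most

$$
\Big(s+\frac{s^2\rho_+(1)\rho_+(s)}{\widetilde\rho_-(s)\widetilde\rho_-(1)}\Big)\log\frac{13s^*}{\widetilde\rho_-(1)\,\tau_K^2\,\widetilde\rho_-(s^*+\widetilde s)}
$$

exact coordinate minimization steps.

(II) Stage $K$ takes at most

$$
\frac{s\rho_+(1)}{\widetilde\rho_-(s)}\log\frac{13s^*\rho_+(1)}{\delta_K^2\,\widetilde\rho_-(s^*+\widetilde s)}
$$

active set updating iterations.

(III) The output of stage $K$ satisfies

$$
\mathcal F_{\lambda_N}(\widehat\theta^{\{K\}})-\mathcal F_{\lambda_N}(\overline\theta^{\lambda_N})\le\big[\mathbb 1_{\{K<N\}}+\mathbb 1_{\{K=N\}}\delta_N\big]\frac{18\lambda_K^2s^*}{\widetilde\rho_-(s^*+\widetilde s)}.
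$$

**Remark 3.11** (Relation to the original statement). ZLZ assume $\lambda_N=8\sigma\sqrt{\log d/n}\ge4\|\nabla\mathcal L(\theta^*)\|_\infty$, where $\sigma$ is the noise level. They also assume $\mu>0$, $\delta_K\le1/8$ and

$$
\eta\in[0.96,1),\qquad\widetilde s\ge(484\kappa^2+100\kappa)s^*,\qquad\varphi\le\frac18,\qquad\tau_K\le\frac{\delta_K}\rho\sqrt{\frac{\mu_1}{\rho_1s}}.
$$

Since $\mu_1\le\rho_1\le\rho$, these conditions imply ours with the same $\widetilde s$. Their conclusions are (I)–(III) with $50,75,50$ in place of $13,13,18$, and with $\rho_+^2(s)$ in place of $\rho_+(1)\rho_+(s)$. Hence Theorem 3.10 implies their Main Theorem in full.

**4. Discussions.** The closest work is the proof of ZLZ. We keep its induction over the three loops. We also keep its treatment of the inner loop, which pairs a descent bound with a bound on the remaining gap, in the manner of Luo and Tseng (1993). Table 1 shows what has been replaced. No result of ZLZ, or of any other work cited here, is used in our proofs.

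TABLE 1. *The two proofs compared. Numbers in the middle column refer to the arXiv version of ZLZ and its supplement.*

| Task | ZLZ | This paper |
|---|---|---|
| Error and sparsity bounds for warm starts, inner loop outputs and the strong rule | Lemmas 3.11, 7.4, 7.5, C.2, with separate cone and counting arguments | Inequality (3.4) and display (5.5) |
| Existence of the sparse local optimum | Lemma 7.3, through the proximal gradient theory of Wang et al. (2014) | Minimization over $\Omega$ |
| Rate of the middle loop | Lemmas 7.6, 7.7, C.3, C.4, through an auxiliary proximal gradient iterate that must itself be shown sparse | Display (5.4) |

The idea of maintaining sparsity together with an objective value near $\mathcal F_\lambda(\theta^*)$ comes from Xiao and Zhang (2013). Wang et al. (2014) extended it to nonconvex regularizers through the splitting $\widetilde{\mathcal L}_\lambda+\lambda\|\cdot\|_1$. Bounding a support by counting large gradient entries appears in Zhang and Huang (2008), and uniqueness of sparse local solutions is studied by Zhang and Zhang (2012). For the Lasso solved by proximal gradient homotopy, Xiao and Zhang (2013) already have a sparsity level linear in $\kappa$.

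Both halves of (3.4) adapt familiar arguments. The $\ell_1$ term comes from the basic inequality for the Lasso (Bühlmann and van de Geer, 2011, Chapter 6). The counting term comes from the gradient step proof of cocoercivity (Nesterov, 2004, Theorem 2.1.5), applied along a sparse direction. The simplification lies in combining them before any algorithm is considered. Passing directly from objective values to gradients, with no detour through $\|\theta-\theta^*\|_2$, is also what saves a factor of $\kappa$.

Display (5.4) is the standard argument for the Gauss–Southwell rule (Nutini et al., 2015). Shalev-Shwartz et al. (2010) reason similarly about fully corrective greedy selection. For $\ell_1$ regularized problems, Karimireddy et al. (2019) noted that greedy steps starting from zero always make sufficient progress. In PICASSO, all greedy steps are of this kind.

Like the theorem it reproves, our result concerns the least squares loss and the greedy selection rule. We do not revisit the statistical results of ZLZ or their extensions to other losses.

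**5. Proof of Main Results.**

5.1. *Proof of Theorem 3.5.*

PROOF. Put $\Delta=\theta-\theta^*$ and

$$
D(w)=\widetilde{\mathcal L}_\lambda(w)-\widetilde{\mathcal L}_\lambda(\theta^*)-\nabla\widetilde{\mathcal L}_\lambda(\theta^*)^\top(w-\theta^*).
$$

[Estimation Error] By definition,

$$
\mathcal F_\lambda(\theta)-\mathcal F_\lambda(\theta^*)=D(\theta)+\sum_j\big[\nabla_j\widetilde{\mathcal L}_\lambda(\theta^*)\Delta_j+\lambda|\theta_j|-\lambda|\theta_j^*|\big].
$$

For $j\notin\mathcal S$, we have $|\nabla_j\widetilde{\mathcal L}_\lambda(\theta^*)|=|\nabla_j\mathcal L(\theta^*)|\le\lambda/4$, so the summand is at least $\frac34\lambda|\Delta_j|$. For $j\in\mathcal S$, convexity of $|\cdot|$ and (3.1) show that it is at least $-\mathcal K_{\lambda,j}(\theta^*)|\Delta_j|\ge-\frac54\lambda|\Delta_j|$. The sum is therefore at least $\frac34\lambda\|\Delta\|_1-2\lambda\sqrt{s^*}\|\Delta\|_2$.

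Since $\|\Delta\|_0\le s^*+\widetilde s$, the arithmetic–geometric mean inequality and Lemma 3.4(a) give

$$
2\lambda\sqrt{s^*}\|\Delta\|_2\le4b\lambda^2+\frac{\widetilde\rho_-(s^*+\widetilde s)}4\|\Delta\|_2^2\le4b\lambda^2+\frac12D(\theta).
$$

Hence

$$
\mathcal E_\lambda(\theta)\ge\frac{3\lambda}4\|\Delta\|_1+\frac12D(\theta). \tag{5.1}
$$

[Large Gradients] Choose $\mathcal I\subseteq\mathcal J_\lambda(\theta)\setminus\mathcal S$ whose size is the minimum in (3.4). Let $u$ equal $\nabla D(\theta)=\nabla\widetilde{\mathcal L}_\lambda(\theta)-\nabla\widetilde{\mathcal L}_\lambda(\theta^*)$ on $\mathcal I$ and zero elsewhere. Then $|u_j|\ge3\lambda/4-\lambda/4=\lambda/2$ on $\mathcal I$. The vector $\theta-u/\rho$ differs from $\theta^*$ in at most $s^*+2\widetilde s$ coordinates, so the two bounds of Lemma 3.4(a) give

$$
0\le D(\theta-u/\rho)\le D(\theta)-\frac{\|u\|_2^2}{2\rho}\le D(\theta)-\frac{\lambda^2|\mathcal I|}{8\rho}.
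$$

Together with (5.1), this proves (3.4).

For $\theta\in\mathcal G_\lambda$, inequality (3.4) yields $\|\Delta\|_1\le8b\lambda$ and $|\mathcal I|\le96b\rho\le96\kappa s^*<\widetilde s$. The latter forces $\mathcal I=\mathcal J_\lambda(\theta)\setminus\mathcal S$. The last bound in (3.5) holds because $\mathcal E_\lambda\ge0$ on $\Omega$. □

5.2. *Proof of Lemma 3.6.*

PROOF. The set $\Omega$ is closed, and $\mathcal F_\lambda$ is coercive on it by (3.4). Let $\overline\theta$ be a minimizer over $\Omega$. Comparison with $\theta^*$ shows that $\overline\theta\in\mathcal G_\lambda$.

A nonzero coordinate of $\overline\theta$ can be varied freely within $\Omega$, so its residual vanishes by Lemma 3.4(c). By (3.3), $\operatorname{supp}(\overline\theta)\subseteq\mathcal J_\lambda(\overline\theta)$. By (3.5), $\overline\theta$ then has fewer than $\widetilde s$ irrelevant nonzero entries. Thus *any* single coordinate can be varied freely within $\Omega$, and $\mathcal K_\lambda(\overline\theta)=0$.

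If $\theta\in\Omega$ also has $\mathcal K_\lambda(\theta)=0$, then Lemma 3.4(b) gives $0\le\mathcal F_\lambda(\theta)-\mathcal F_\lambda(\overline\theta)\le-\frac\mu2\|\theta-\overline\theta\|_2^2$. Hence $\theta=\overline\theta$.

Finally, on a small ball centered at $\overline\theta$, we have $|\nabla_j\widetilde{\mathcal L}_\lambda|<\lambda$ for all $j\notin\mathcal J_\lambda(\overline\theta)$. Setting these coordinates to zero maps the ball into its intersection with $\Omega$. By the mean value theorem, this does not increase $\mathcal F_\lambda$. So $\overline\theta$ minimizes $\mathcal F_\lambda$ on the ball. □

5.3. *Proof of Theorem 3.7.*

PROOF. All vectors supported on $\mathcal A$ lie in $\Omega$, and exact steps do not increase $\mathcal F_\lambda$. The iterates therefore stay in $\mathcal G_\lambda$. Let $g_t$ be the gap at $\theta^{(t)}$, so that $g_0\le6b\lambda^2$ by (3.5).

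[One Sweep] Put $v=\theta^{(t+1)}-\theta^{(t)}$. Summing Lemma 3.4(c) over the sweep gives

$$
g_t-g_{t+1}\ge\frac{\mu_1}2\|v\|_2^2. \tag{5.2}
$$

Fix $j\in\mathcal A$, and let $w$ be the iterate just after the step at $j$. Then $\mathcal K_{\lambda,j}(w)=0$ and $w_j=\theta^{(t+1)}_j$. Moreover, $\theta^{(t+1)}-w$ is $v$ with some entries set to zero. By (3.2) and the Cauchy–Schwarz inequality,

$$
\mathcal K_{\lambda,j}(\theta^{(t+1)})\le\frac1n\big|X_{*j}^\top X(\theta^{(t+1)}-w)\big|\le\sqrt{\rho_1\rho}\,\|v\|_2. \tag{5.3}
$$

When (2.1) holds, this is at most $\delta\lambda$ by Assumption 3.3.

[Linear Convergence] Lemma 3.4(b), (5.3) and (5.2) give

$$
g_{t+1}\le\frac{s\rho_1\rho}{2\mu}\|v\|_2^2\le c\,(g_t-g_{t+1}),
$$

that is, $g_{t+1}\le\frac c{1+c}g_t$.

[Number of Iterations] If the sweep from $\theta^{(t)}$ fails (2.1), then (5.2) implies

$$
\frac{\mu_1\tau^2\lambda^2}2<g_t\le6b\lambda^2e^{-t/(1+c)}.
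$$

Thus $t<x$, where $x=(1+c)\log(12b/(\mu_1\tau^2))$. Here $x>0$, because $b\mu_1\ge1$ and $\mu_1\tau<1$. So at most $x+1$ sweeps fail the test, and one more ends the loop. □

5.4. *Proof of Theorem 3.8.*

PROOF. [Admissibility] Suppose $(\theta^{[m]},\mathcal A_m)$ is admissible, and write $\theta=\theta^{[m+0.5]}$. By Theorem 3.7, $\theta\in\mathcal G_\lambda$ and its nonzero coordinates have residual at most $\delta\lambda$. The test (2.3) says exactly that the same bound holds at the zero coordinates. So if the loop stops, the output has the stated properties.

Otherwise $|\nabla_{k_m}\mathcal L(\theta)|>\lambda$, and (3.3) gives $\mathcal A_{m+1}\subseteq\mathcal J_\lambda(\theta)$. By (3.5), $|\mathcal A_{m+1}\setminus\mathcal S|<\widetilde s$. The step at $k_m$ does not increase $\mathcal F_\lambda$, so $(\theta^{[m+1]},\mathcal A_{m+1})$ is admissible.

[Linear Convergence] Let $g_i=\mathcal F_\lambda(\theta^{[i]})-\mathcal F_\lambda(\overline\theta^\lambda)\ge0$ for $i=0,0.5,1,\dots$. Suppose iteration $m$ does not stop. The residual of $\theta$ at $k_m$ is the largest among the zero coordinates. It exceeds $\delta\lambda$, so it is the largest among all coordinates. Parts (c) and (b) of Lemma 3.4 now give

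$$
g_{m+0.5}-g_{m+1}\ \ge\ \frac{\mathcal K_\lambda(\theta)^2}{2\rho_1}\ \ge\ \frac\mu{s\rho_1}\,g_{m+0.5}. \tag{5.4}
$$

Since $g_{m+0.5}\le g_m$, the rate follows.

[Number of Iterations] If iteration $m$ does not stop, then (5.4), the rate and (3.5) imply

$$
\frac{\delta^2\lambda^2}{2\rho_1}<g_m\le6b\lambda^2e^{-m\mu/(s\rho_1)}.
$$

Thus $m<(s\rho_1/\mu)\log(12b\rho_1/\delta^2)$. This bound is positive because $b\rho_1\ge1$, and we count as in Section 5.3. □

5.5. *Proof of Lemma 3.9.*

PROOF. Write $\lambda=\lambda_K$. By (3.2) and $\eta\ge0.9$, we have $\mathcal K_\lambda(\theta)\le\frac98\lambda_{K-1}-\lambda\le\lambda/4$. Lemma 3.4(b) with $w=\theta^*$, followed by (3.4), gives

$$
\mathcal E_\lambda(\theta)\le4b\lambda^2+\frac\lambda4\|\theta-\theta^*\|_1\le4b\lambda^2+\frac13\mathcal E_\lambda(\theta). \tag{5.5}
$$

Hence $\theta\in\mathcal G_\lambda$. Since $\varphi\le1/4$, (3.3) shows that $\mathcal A_0\subseteq\mathcal J_\lambda(\theta)$. By (3.5), $|\mathcal A_0\setminus\mathcal S|<\widetilde s$. □

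5.6. *Proof of Theorem 3.10.*

PROOF. We have $0\in\Omega$ and $\mathcal K_{\lambda_0}(0)=0$. Applying Lemma 3.9 and Theorem 3.8 alternately shows that every inner loop starts from an admissible pair, and that

$$
\widehat\theta^{\{K\}}\in\mathcal G_{\lambda_K},\qquad\mathcal K_{\lambda_K}(\widehat\theta^{\{K\}})\le\delta_K\lambda_K\qquad(K=1,\dots,N).
$$

[Results (I) and (II)] Use the counts in Theorems 3.7 and 3.8, noting that a sweep has at most $s$ steps. Both $1+c$ and $s\rho_1/\mu$ are at least $s>200$, and $200\log(13/12)>2$. Replacing $12$ by $13$ therefore absorbs the additive constant $2$.

[Result (III)] By (3.2), $\mathcal K_{\lambda_N}(\widehat\theta^{\{K\}})\le\delta_K\lambda_K+\lambda_K-\lambda_N$. By (3.5), applied at $\lambda_K$ and at $\lambda_N$, $\|\widehat\theta^{\{K\}}-\overline\theta^{\lambda_N}\|_1\le16b\lambda_K$. Lemma 3.4(b) gives

$$
\mathcal F_{\lambda_N}(\widehat\theta^{\{K\}})-\mathcal F_{\lambda_N}(\overline\theta^{\lambda_N})\le16b\lambda_K(\delta_K\lambda_K+\lambda_K-\lambda_N).
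$$

The right side is at most $18b\lambda_K^2$ for every $K$, and it equals $16\delta_Nb\lambda_N^2$ for $K=N$. □

## APPENDIX A: PROOF OF LEMMA 3.4

PROOF. Put $v=w-\theta$.

(a) The first order Taylor remainder of $\mathcal L$ is $\|Xv\|_2^2/(2n)$. The map $a\mapsto-\operatorname{sign}(a)\min\{\alpha|a|,\lambda\}$ is nonincreasing and $\alpha$-Lipschitz, so the remainder of $\widetilde{\mathcal L}_\lambda-\mathcal L$ lies in $[-\frac\alpha2\|v\|_2^2,0]$. Adding the two remainders gives the claim.

(b) Let $\xi_j$ attain the minimum in (3.1). Adding $\lambda\|w\|_1-\lambda\|\theta\|_1\ge\lambda\xi^\top v$ to the lower bound in (a) gives the first inequality. For the second, use $\|v\|_1\le\sqrt s\|v\|_2$ and $\widetilde\rho_-(k)\ge\mu$, and maximize over $\|v\|_2$.

(c) By (a), $\mathcal F_\lambda$ is strongly convex along coordinate $j$. The exact step is thus well defined, and its optimality condition is $\mathcal K_{\lambda,j}(w)=0$. The first decrease bound is (b) with $k=1$, $\omega=0$ and the two points exchanged. If $\theta_j=0$, the upper bound in (a) gives

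$$
\mathcal F_\lambda(w)-\mathcal F_\lambda(\theta)\le\min_{a\in\mathbb R}\Big\{a\nabla_j\mathcal L(\theta)+\frac{\rho_1}2a^2+\lambda|a|\Big\}=-\frac{\mathcal K_{\lambda,j}(\theta)^2}{2\rho_1}.\qquad\square
$$

## APPENDIX B: THE OTHER STOPPING CONVENTION

Suppose that each middle loop takes one more exact step at a zero coordinate $k$ after passing (2.3). We show that Theorem 3.10 still holds when $\widetilde s\ge200\kappa s^*$, a condition implied by the assumptions of ZLZ.

Assume that stage $K$ starts from an admissible pair, as stage 1 does. Let $\theta$ be the vector that passes (2.3), and let $w$ be the vector returned. Theorem 3.8 and (3.3) give $\theta\in\mathcal G_{\lambda_K}$ and $\operatorname{supp}(\theta)\subseteq\mathcal J_{\lambda_K}(\theta)$. By (3.5), $w$ has at most $96\kappa s^*+1$ irrelevant nonzero entries, so $w\in\Omega$. Since $r_\lambda$ is nondecreasing in $\lambda$, every $\lambda\in[\lambda_N,\lambda_K]$ satisfies

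$$
\mathcal F_\lambda(w)-\mathcal F_\lambda(\theta)=\mathcal L(w)-\mathcal L(\theta)+r_\lambda(w_k)\le\mathcal F_{\lambda_K}(w)-\mathcal F_{\lambda_K}(\theta)\le0.
$$

Thus (III) passes from $\theta$ to $w$. For $K<N$, so does the membership in $\mathcal G_{\lambda_{K+1}}$ supplied by Lemma 3.9. The next initial active set lies in $\operatorname{supp}(w)\cup\mathcal J_{\lambda_{K+1}}(w)$, which has at most $192\kappa s^*+1\le\widetilde s$ irrelevant coordinates. Stage $K+1$ therefore starts from an admissible pair, and (I) and (II) follow as before.
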